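# Inverse-free accelerated convergence to local minimax points on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Mishra, Jawanpuria and Gao proved that the strictly stable fixed points of Riemannian follow-the-ridge are exactly the strictly local minimax points. Their method inverts the Hessian of the max player at every step. We obtain the same equivalence for a single-loop method that uses one gradient and five Hessian-vector products per step and needs only an upper bound on the Hessian. Its asymptotic rate is at most $1-\sqrt{\lambda\mu}/6$, where $\lambda$ and $\mu$ are the unknown normalized curvatures of the two players. The worst-case rate of optimally tuned follow-the-ridge is $1-\Theta(\lambda\mu)$. From almost every initial state, convergence to a nondegenerate critical point implies that the point is strictly local minimax and that the accelerated rate holds. The method carries two unit vectors that measure curvature. We prove that memory of this kind is necessary: a coordinate-free method whose auxiliary vectors vanish at equilibrium needs at least $d_y/2$ oracle calls per step to achieve the equivalence, where $d_y$ is the dimension of the max player. This bound is tight up to a constant factor.

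## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal M_x}\max_{y\in\mathcal M_y}f(x,y)$$
on Riemannian manifolds, without convexity or concavity. The appropriate local solutions are the local minimax points of Jin et al. (2020), which Han et al. (2023) extended to manifolds. An algorithm should be attracted to these points and not to other critical points.

Gradient descent ascent fails this requirement for every fixed ratio of stepsizes (Han et al., 2023, Proposition 11). The main theorem of Han et al. (2023, Theorem 2) shows that Riemannian follow-the-ridge (RFR) and its adjoint RTGDA meet it: their strictly stable fixed points are exactly the strictly local minimax points. These methods have two costs. Every step solves a linear system in $\mathrm{Hess}_yf$, and in the worst case the number of steps is proportional to the product of the two players' condition numbers. This leads to the question:

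*can one fixed iteration, with a constant number of oracle calls per step and no knowledge of the curvature at the solution, be stable exactly at the strictly local minimax points and converge to them at an accelerated rate?*

We answer it affirmatively. Our contributions are the following.

- We introduce Riemannian probed gradient descent ascent (RPGDA), which solves no linear system. We prove the stability equivalence for it, with a quadratic improvement of the worst-case dependence on the condition numbers (Theorem 1).
- We show that the selection of limits and the accelerated rate hold from almost every initial state, however far from the limit (Theorem 2).
- We prove that $\Theta(d_y)$ oracle calls per step are necessary and sufficient for the equivalence among coordinate-free methods whose memory vanishes at equilibrium (Theorem 3 and Remark 4). RPGDA escapes this bound by keeping two unit vectors.

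## 2 Related works

In the **Euclidean space**, follow-the-ridge is due to Wang et al. (2020) and total gradient descent ascent to Fiez et al. (2020). Timescale separation gives stability at a strictly local minimax point when the separation is adapted to that point (Jin et al., 2020; Fiez & Ratliff, 2021). Li et al. (2022) determine the required separation and the resulting rate. Chae et al. (2024) treat some non-strict points by extragradient.

The closest recent works are Chen et al. (2026) and Hu & Simchi-Levi (2026), which select local minimax points through explicit tests. Theorem 10 of Chen et al. tests the minors of a full finite-difference Hessian. Hu & Simchi-Levi combine function comparisons with random restarts. Both papers use first-order oracles and also treat non-strict points, and the restarts of the latter give almost sure global convergence under nondegeneracy. We do not improve on those features. Our gain over them is an explicit accelerated rate, at constant cost per step, for a single autonomous map.

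On **Riemannian manifolds**, Han et al. (2023) analyze RFR, RTGDA and Newton variants, and Zhang (2025) gives local rates for timescale-separated descent ascent and gradient adjustment. The table compares the guarantees in the notation of Section 3.

| Method | Cost per step | Tuned using | Local rate |
|---|---|---|---|
| RFR, RTGDA (Han et al.) | linear solve | spectra at the solution | $1-\Theta(\lambda\mu)$ in the worst case |
| Descent ascent (Li et al.; Zhang) | 1 gradient | $L,\mu$ | $1-\Omega(\lambda\mu)$ |
| Chen et al., Theorem 10 | $d+2$ gradients | $L$ | any $\rho>1-\sigma_{\min}(H)^2$ |
| Hu & Simchi-Levi | 1 gradient, 1 comparison | $L$ | geometric, set by the last restart |
| RPGDA | 1 gradient, 5 Hessian-vector products | $L$ | $1-\sqrt{\lambda\mu}/6$ |

Several of our **techniques** have precedents. Evolving an eigenvector along with the iterate is the idea of gentlest ascent dynamics (E & Zhou, 2011); Du & Shi (2026) analyze a manifold version with the momentum of Polyak (1964). Our cross terms resemble gradient adjustment (Balduzzi et al., 2018). Obtaining a real positive spectrum from a saddle point matrix through a nonstandard inner product goes back to Bramble & Pasciak (1988); see also Liesen & Parlett (2008). Ma et al. (2026) adapt to an unknown concavity modulus in globally strongly concave problems. The avoidance argument follows the outline of Lee et al. (2019) and O'Neill & Wright (2019), and the lower bound uses tridiagonal instances as in Nesterov (2004).

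## 3 Preliminaries and notations

Let $\mathcal M_x,\mathcal M_y$ be smooth complete Riemannian manifolds of dimensions $d_x,d_y\ge1$. Put $\mathcal M=\mathcal M_x\times\mathcal M_y$ and $d=d_x+d_y$.

**Assumption 1.** The function $f$ is $C^3$, and $\|\mathrm{Hess}f\|\le L$ on $\mathcal M$ for a known $L>0$.

We normalize the derivatives by $L$ and write
$$g=\begin{pmatrix}g_x\\ g_y\end{pmatrix}=\frac{\mathrm{grad}f}{L},\qquad H=\begin{pmatrix}A&C\\ C^\dagger&B\end{pmatrix}=\frac{\mathrm{Hess}f}{L},\qquad S=A-CB^{-1}C^\dagger,$$
where $\dagger$ denotes the adjoint and $S$ is defined when $B$ is invertible. A critical point is *nondegenerate* if $H$ and $B$ are invertible there. It is *strictly local minimax* if $B\prec0$ and $S\succ0$. At such a point we set
$$\mu=\lambda_{\min}(-B)\in(0,1],\qquad \lambda=\min\{\lambda_{\min}(S),1\}\in(0,1].$$

**Other notations.** We write $\mathrm{nrm}(a)=a/\|a\|$, $\mathbb S(E)$ for the unit sphere of a space $E$, and $\rho(\cdot)$ for the spectral radius.

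## 4 Stability of dynamics with auxiliary vectors

Our state space is the bundle
$$\mathcal E=\{(z,w,u,v):\ z=(x,y)\in\mathcal M,\ w\in T_z\mathcal M,\ u\in\mathbb S(T_y\mathcal M_y),\ v\in\mathbb S(T_z\mathcal M)\}.$$
We call $w$ the velocity and $u,v$ the *probes*. Distances and null sets in $\mathcal E$ refer to any Riemannian metric on it. An *equilibrium* of a map $T:\mathcal E\to\mathcal E$ is a fixed point with $w=0$.

**Definition 1** (Strictly stable point). A point $z^*\in\mathcal M$ is *strictly stable* for $T$ if some nonempty compact set $\Lambda$ of equilibria over $z^*$ is exponentially stable. That is, there are $c>0$, $r<1$ and a neighborhood $\mathcal U$ of $\Lambda$ in $\mathcal E$ with
$$\mathrm{dist}(T^k(\omega),\Lambda)\le c\,r^k\,\mathrm{dist}(\omega,\Lambda)\qquad(\omega\in\mathcal U,\ k\ge0).$$

For a differentiable map without auxiliary vectors, $\Lambda=\{z^*\}$ and the condition says that the Jacobian has spectral radius below one. This is the criterion of Han et al. (2023, Proposition 8). Allowing a set $\Lambda$ accommodates repeated eigenvalues, for which the equilibrium probes fill a sphere.

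**Definition 2** (Asymptotic rate). A sequence $z_k$ converges to $z^*$ with rate at most $\bar\rho<1$ if $\limsup_k\mathrm{dist}(z_k,z^*)^{1/k}\le\bar\rho$.

## 5 An inverse-free method for nonconvex-nonconcave problems on manifolds

### 5.1 Riemannian probed gradient descent ascent

At a state $(z,w,u,v)$, with all derivatives evaluated at $z$, the first probe sets a timescale $\sigma$:
$$m=-\langle u,Bu\rangle,\qquad \sigma=\frac{|m|+\|g\|^2}{2(1+\|g\|^2)},\qquad H_\sigma=\begin{pmatrix}\sigma A&\sqrt\sigma\,C\\ \sqrt\sigma\,C^\dagger&B\end{pmatrix}.\tag{1}$$
The second probe sets a momentum coefficient $\beta$:
$$\ell=\|H_\sigma v\|,\qquad \gamma=\mathrm{sign}(m)\sqrt{\frac{\ell|m|}{6(2\ell+|m|)}},\qquad \beta=(1-\gamma)^2,\tag{2}$$
with $\gamma=0$ when $m=0$. The step is
$$q=g_y-\tfrac12C^\dagger g_x,\qquad \xi=\beta w+\begin{pmatrix}-\sigma g_x-Cq\\ 2q\end{pmatrix}.\tag{3}$$
Let $\Gamma$ be parallel transport along $t\mapsto\mathrm{Exp}_z(t\xi)$, $t\in[0,1]$. The new state $T(z,w,u,v)$ is
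$$\text{RPGDA:}\quad z^+=\mathrm{Exp}_z(\xi),\quad w^+=\Gamma\xi,\quad u^+=\Gamma\,\mathrm{nrm}\big(u+\tfrac12Bu\big),\quad v^+=\Gamma\,\mathrm{nrm}\big(v-\tfrac12H_\sigma^2v\big).$$

One step uses one gradient and the five products $Bu$, $C^\dagger g_x$, $Cq$, $H_\sigma v$ and $H_\sigma(H_\sigma v)$. We have $0\le\sigma\le1/2$ and $\gamma^2\le|m|/12\le1/12$. Hence $\beta>0$, the two vectors being normalized are nonzero, and $T$ is continuous on all of $\mathcal E$, including where $B$ is singular.

The probes run power iterations. Near a strictly local minimax point, $m$ estimates $\mu$ and $\gamma$ estimates $\sqrt{\lambda\mu}$ up to a constant. When $u$ finds positive curvature in $y$, the sign in (2) gives $\beta>1$, which destabilizes the point.

### 5.2 Asymptotic analysis of RPGDA

**Theorem 1** (Stability and asymptotic convergence of RPGDA). *Under Assumption 1, the following hold for every $z^*\in\mathcal M$.*

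*(1) The point $z^*$ is strictly local minimax if and only if it is strictly stable for RPGDA.*

*(2) Let $z^*$ be strictly local minimax. Start at $z_0$ with $w_0=0$ and independent uniformly distributed probes. With probability tending to one as $z_0\to z^*$, the iterates converge to $z^*$ with rate at most*
$$1-\frac{\sqrt{\lambda\mu}}6.\tag{4}$$

**Remark 1.** Let $\lambda_i$ be the eigenvalues of $S$. The rates of RFR, RTGDA and their Newton variants in Han et al. (2023, Theorems 2 and 3) are all at least $\max_i|1-\eta\tau\lambda_i|$, where $\eta\tau$ is the normalized stepsize of the min player. Take $A=\lambda\,\mathrm{id}$ on $\mathbb R^2$, $C=(1/2,0)^\top$ and $B=-\mu$, with $\lambda,\mu\le1/2$. Then $S=\mathrm{diag}(\lambda+\frac1{4\mu},\lambda)$, so every choice of stepsizes gives a rate of at least $1-8\lambda\mu$.

Thus (4) reduces the worst-case asymptotic number of steps per digit from order $(\lambda\mu)^{-1}$ to order $(\lambda\mu)^{-1/2}$. The latter is the order of the first-order lower bound for strongly-convex-strongly-concave quadratics in high dimension (Zhang et al., 2022), a subclass of the problems considered here.

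**Remark 2.** We compare the equivalence with Theorem 2 of Han et al. because their Theorem 3, on the Newton variants, needs $B\prec0$ as a hypothesis. For $f=(x^2+y^2)/2$, the origin is strictly stable for those variants but is not local minimax.

The next result places no restriction on the distance between the initial point and the limit.

**Theorem 2** (Almost sure selection). *Under Assumption 1, there is a null set $\mathcal N\subset\mathcal E$ with the following property. Suppose a trajectory starts outside $\mathcal N$ and $(z_k,w_k)\to(z^*,0)$. Then $z^*$ is a critical point. If it is nondegenerate, then it is strictly local minimax and the rate is at most (4).*

**Remark 3.** The conclusion holds almost surely when the whole initial state, including the velocity, has a density. The theorem does not assert that trajectories converge. Local minimax points need not exist.

## 6 A lower bound for methods without probes

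In RFR there are no auxiliary vectors, and in momentum or optimistic methods they vanish at equilibrium. We show that coordinate-free methods of this kind cannot satisfy Theorem 1(1) at constant cost, even on Euclidean quadratics $f(z)=\frac12\langle z,Hz\rangle$. Let $\mathcal H$ be the set of invertible symmetric $H$ with $\|H\|\le1$ and $B\prec0$.

**Definition 3** (Intrinsic $k$-query map). A state consists of $N$ vectors in $\mathbb R^{d_x}$ and $N$ vectors in $\mathbb R^{d_y}$, with $N$ arbitrary. They initialize two lists $\mathcal X$ and $\mathcal Y$. A query chooses $a\in\mathrm{span}\,\mathcal X$ and $b\in\mathrm{span}\,\mathcal Y$, appends $Aa,Cb$ to $\mathcal X$, and appends $C^\dagger a,Bb$ to $\mathcal Y$. After at most $k$ queries, the map $\Psi_H$ outputs $N$ vectors from each span. All coefficients, and the decision to stop, are arbitrary functions of the Gram matrices of the current lists.

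One query provides a gradient or a Hessian-vector product. The definition allows adaptive stepsizes and inner Krylov solvers. Always $\Psi_H(0)=0$, and the zero state represents the critical point with vanishing memory.

We may view $\Psi_H$ as an iteration or as a vector field. In the first case we call a matrix *stable* if its spectrum lies in the open unit disk, and in the second if it lies in the open left half-plane. The second convention amounts to stability for all sufficiently small stepsizes.

**Theorem 3** (Cost of exact stability without probes). *Fix either convention. Let $\Psi_H$ be an intrinsic $k$-query map that is differentiable at $0$ for every $H\in\mathcal H$. Suppose that, for every $H\in\mathcal H$, the Jacobian $\mathrm D\Psi_H(0)$ is stable if and only if $S\succ0$. Then $k\ge d_y/2$.*

**Remark 4.** The RFR vector field is an intrinsic $(d_y+2)$-query map: one query gives $g$, one gives $C^\dagger g_x$, and at most $d_y$ conjugate gradient steps give $B^{-1}C^\dagger g_x$. It satisfies the hypothesis in the second convention by Han et al. (2023, Theorem 2). Its cost is therefore optimal within this class, up to a constant factor. RPGDA avoids the bound because its equilibria have $u,v\ne0$. The bound concerns methods that must work for all $\mu>0$, as RFR and RPGDA do. It does not apply when a lower bound on $\mu$ is supplied.

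## 7 Concluding remarks

Stability exactly at the strictly local minimax points does not require a Hessian inverse or prior knowledge of the curvature at the solution. Two probes reduce the cost of a step from $\Theta(d_y)$ oracle calls to six, and they also supply the parameters needed for acceleration.

Like the rates of Han et al., ours is asymptotic. The probes may need a long transient, which we do not bound, and the comparison in Remark 1 concerns the worst case. Non-asymptotic and stochastic guarantees for RPGDA remain open, and we have not evaluated it numerically.

## A Organization of Appendix

- **Appendix B** proves the spectral estimates and the dynamical lemmas.
- **Appendix C** proves Theorems 1 and 2.
- **Appendix D** proves Theorem 3 and is independent of the other two.

## B Useful results

### B.1 Spectral estimates

The step (3) can be written as $\xi=\beta w-2P_\sigma g$, where
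$$P_\sigma=U\begin{pmatrix}\frac\sigma2\mathrm{id}&0\\0&-\mathrm{id}\end{pmatrix}U^\dagger,\qquad U=\begin{pmatrix}\mathrm{id}&\frac12C\\0&-\mathrm{id}\end{pmatrix}=U^{-1}.$$
The operator $P_\sigma$ is a difference of positive semidefinite operators with norms at most $1/4$ and $5/4$, so $\|P_\sigma\|\le5/4$. For $\sigma>0$ it is invertible, with $d_x$ positive and $d_y$ negative eigenvalues, and
$$\langle\zeta,\sigma P_\sigma^{-1}\zeta\rangle=2\|a+\tfrac12Cb\|^2-\sigma\|b\|^2,\qquad\zeta=(a,b).\tag{5}$$

**Lemma 1** (Spectrum of the preconditioned Hessian). *Let $\|H\|\le1$, $B\prec0$ and $0<\sigma<\lambda_{\min}(-B)$. Then $M=P_\sigma H$ has real spectrum contained in $[-5/4,5/4]$. If $S$ is singular, so is $M$. If $S$ has a negative eigenvalue, so does $M$. If $S\succ0$, all eigenvalues of $M$ are at least $\sigma\lambda/12$.*

*Proof.* By (5),
$$Q:=\sigma P_\sigma^{-1}-H=\mathrm{diag}\big(2\,\mathrm{id}-A,\ -B-\sigma\,\mathrm{id}+\tfrac12C^\dagger C\big)\succ0.$$
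The problem $H\zeta=\nu Q\zeta$ thus has an eigenbasis, with real eigenvalues $\nu_1\ge\dots\ge\nu_d$. The inertia of $H+Q=\sigma P_\sigma^{-1}$ gives $\nu_i>-1$ for $i\le d_x$ and $\nu_i<-1$ for $i>d_x$. Since $M=\sigma(H+Q)^{-1}H$, its eigenvalues are
$$s_i=\frac{\sigma\nu_i}{1+\nu_i}.$$
They satisfy $|s_i|\le\|M\|\le5/4$, and $s_i>\sigma$ for $i>d_x$.

The operator $H$ is congruent to $\mathrm{diag}(S,B)$. If $S$ is singular, then so are $H$ and $M$. If $S$ has a negative eigenvalue, then $H$ has at least $d_y+1$ of them, so $-1<\nu_{d_x}<0$ and $s_{d_x}<0$.

Now let $S\succ0$. Put $K=-CB^{-1}C^\dagger\succeq0$ and $c=\lambda/2\le1/2$. The vectors $\zeta=(h+cKh,\,-B^{-1}C^\dagger h)$ form a subspace of dimension $d_x$. On it, using $S=A+K$ and $\|A\|\le1$,
$$\begin{aligned}\langle\zeta,H\zeta\rangle&=\langle h,Sh\rangle+2c\langle Ah,Kh\rangle+c^2\langle Kh,AKh\rangle+2c\|Kh\|^2\\&\ge(\lambda-c)\|h\|^2+(c-c^2)\|Kh\|^2\\&\ge\tfrac\lambda2\|h\|^2+\tfrac\lambda4\|Kh\|^2\ \ge\ \tfrac\lambda6(\|h\|+\|Kh\|)^2.\end{aligned}$$
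By (5),
$$\langle\zeta,(H+Q)\zeta\rangle\le2\|h+(c+\tfrac12)Kh\|^2\le2(\|h\|+\|Kh\|)^2.$$
With $t=\lambda/12$, we obtain $\langle\zeta,H\zeta\rangle\ge\frac t{1-t}\langle\zeta,Q\zeta\rangle$ on the subspace. The Courant–Fischer theorem gives $\nu_{d_x}\ge t/(1-t)$. Hence $s_i\ge\sigma t$ for $i\le d_x$. $\square$

**Lemma 2** (Value of the damping). *At a strictly local minimax point, take $m=\mu$, $\sigma=\mu/2$ and $\ell=\|H_\sigma^{-1}\|^{-1}$ in the formula (2) for $\gamma$. Then $\gamma>0$ and $\lambda\mu/36\le\gamma^2\le\lambda\mu/12$.*

*Proof.* Let $\lambda_S=\lambda_{\min}(S)$ and $R=-B^{-1}C^\dagger$. Block inversion gives
$$H_\sigma^{-1}=WS^{-1}W^\dagger-\mathrm{diag}(0,-B^{-1}),\qquad W=\begin{pmatrix}\sigma^{-1/2}\mathrm{id}\\R\end{pmatrix}.$$
Its upper left block is $S^{-1}/\sigma$, so $1/\ell\ge2/(\mu\lambda_S)$.

Next, $R^\dagger R\preceq(S-A)/\mu\preceq(S+\mathrm{id})/\mu$. Therefore
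$$\|WS^{-1}W^\dagger\|=\big\|S^{-1/2}(\sigma^{-1}\mathrm{id}+R^\dagger R)S^{-1/2}\big\|\le\frac{1+3/\lambda_S}{\mu}.$$
The subtracted operator is positive semidefinite with norm $1/\mu$, so $1/\ell\le(1+3/\lambda_S)/\mu$. Since $1/(6\gamma^2)=2/\mu+1/\ell$,
$$\frac2{\lambda\mu}\le\frac2\mu\Big(1+\frac1{\lambda_S}\Big)\le\frac1{6\gamma^2}\le\frac3\mu\Big(1+\frac1{\lambda_S}\Big)\le\frac6{\lambda\mu}.\qquad\square$$

### B.2 Coordinates and limits of the probes

Fix a critical point $z^*$. From now on, $H$ and its blocks are evaluated at $z^*$. Use the normal coordinate $p=\mathrm{Log}_{z^*}(z)$ and smooth local orthonormal frames on each factor. A state becomes $(e,u,v)$, with
$$e=(p,w)\in\mathbb R^{2d},\qquad(u,v)\in\Sigma:=\mathbb S(\mathbb R^{d_y})\times\mathbb S(\mathbb R^d).$$
The set $\{e=0\}$ is invariant, and $\Gamma=\mathrm{id}$ on it.

We have $g=Hp+o(\|p\|)$, and $\beta$ and $P_\sigma$ are continuous in the state. Consequently, uniformly on $\Sigma$,
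$$e^+=J(u,v)e+o(\|e\|),\qquad J=\begin{pmatrix}\mathrm{id}-2M&\beta\,\mathrm{id}\\-2M&\beta\,\mathrm{id}\end{pmatrix},\tag{6}$$
where $M=P_\sigma H$ and $\beta$ are evaluated at $(0,u,v)$. The matrix $J$ is continuous in $(u,v)$, and $\det J=\beta^d$. Triangularizing $M$ shows that the eigenvalues of $J$ are the roots of
$$\chi_s(r)=r^2-(1+\beta-2s)r+\beta,\qquad s\in\mathrm{spec}(M).\tag{7}$$
Note that $\chi_s(1)=2s$.

Suppose $z^*$ is nondegenerate. Let $E$ be an eigenspace of $B$, with eigenvalue $b$. Put $\sigma=|b|/2$, and let $F$ be an eigenspace of $H_\sigma^2$, with eigenvalue $\ell^2>0$. We call
$$\Lambda=\{0\}\times\mathbb S(E)\times\mathbb S(F)$$
a *probe set*. There are finitely many over $z^*$. Each consists of equilibria, and $m,\sigma,\ell,J$ are constant on it. The *principal* probe set $\Lambda^*$ corresponds to the largest $b$ and, for that $b$, the smallest $\ell$.

**Lemma 3** (Limits of trajectories). *If a trajectory satisfies $(z_k,w_k)\to(z^*,0)$ for some $z^*\in\mathcal M$, then $z^*$ is critical. If $z^*$ is nondegenerate, the distance from the trajectory to one of its probe sets tends to zero.*

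*Proof.* Since $\|\xi_k\|=\|w_{k+1}\|\to0$ and $\beta_k$ is bounded, $P_{\sigma_k}g_k\to0$. If $g(z^*)\neq0$, then (1) bounds $\sigma_k$ away from zero for large $k$, and (5) bounds $\|P_{\sigma_k}^{-1}\|$. This gives $g_k\to0$, a contradiction.

In coordinates, $u_{k+1}=\mathrm{nrm}(Gu_k)+o(1)$ with $G=\mathrm{id}+B/2\succ0$. Let $t_1<t_2$ be consecutive distinct eigenvalues of $G$. Let $a_k$ be the squared norm of the component of $u_k$ in the eigenspaces with eigenvalue at least $t_2$. Then
$$a_{k+1}\ge\varphi(a_k)-o(1),\qquad\varphi(a)=\frac{t_2^2a}{t_2^2a+t_1^2(1-a)}.$$
The function $\varphi$ is continuous and increasing, with $\varphi(a)>a$ on $(0,1)$. For each $\delta\in(0,1/2)$ there is therefore $c_\delta>0$ such that, for all large $k$,
$$a_k\in[\delta,1-\delta]\ \Rightarrow\ a_{k+1}\ge a_k+c_\delta,\qquad a_k\ge1-\delta\ \Rightarrow\ a_{k+1}\ge1-\delta.$$
Hence $a_k\to0$ or $a_k\to1$. Applying this at every spectral gap shows that $u_k$ approaches a single eigenspace of $B$, with eigenvalue $b$, say. Then $\sigma_k\to\sigma=|b|/2$, and the same argument applies to $v_k$ with $G=\mathrm{id}-H_\sigma^2/2$. $\square$

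### B.3 Dynamics near a probe set

For a probe set $\Lambda$, define a linear map on the ambient space $\mathbb R^{2d}\times\mathbb R^{d_y}\times\mathbb R^d$ by
$$\mathcal L=\mathrm{diag}\Big(J,\ \frac{\mathrm{id}+B/2}{1+b/2},\ \frac{\mathrm{id}-H_\sigma^2/2}{1-\ell^2/2}\Big).$$
Given an inner product norm $|\cdot|$ on $\mathbb R^{2d}$, put
$$\|(e,u,v)\|_\epsilon^2=|e|^2+\epsilon^2\|u\|^2+\epsilon^2\|v\|^2.$$

**Lemma 4** (Uniform linearization). *For every such norm $|\cdot|$ and every $\kappa>0$, there are $\epsilon>0$ and a compact neighborhood $\mathcal V$ of $\Lambda$ in $\mathcal E$ on which $\mathcal R=T-\mathcal L$ is $\kappa$-Lipschitz for $\|\cdot\|_\epsilon$. Moreover, $\mathcal R=0$ on $\Lambda$.*

*Proof.* Both $T$ and $\mathcal L$ fix $\Lambda$ pointwise. Near $\Lambda$, the quantities $m,\sigma,\ell$ are nonzero, so $T$ is $C^1$.

Take a tangent vector $(\dot e,\dot u,\dot v)$ at $(0,u,v)\in\Lambda$, so that $\dot u\perp u$ and $\dot v\perp v$. By (6), the first component of its image under $\mathrm DT$ is $J\dot e$. If $\dot e=0$, then $\dot m=-2\langle\dot u,Bu\rangle=0$, so $\dot\sigma=0$. For a symmetric $G$ and a unit vector $a$ with $Ga=ta$ and $t>0$, the derivative of $a\mapsto\mathrm{nrm}(Ga)$ on $a^\perp$ is $G/t$. Thus $\mathrm DT$ agrees with $\mathcal L$ on tangent vectors with $\dot e=0$.

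It follows that $\mathrm D\mathcal R(\dot e,\dot u,\dot v)$ has first component zero, and its remaining components have Euclidean norm at most $c_0|\dot e|$, uniformly on $\Lambda$. Choose $\epsilon$ with $c_0\epsilon\le\kappa/2$. Then $\|\mathrm D\mathcal R\|_\epsilon\le\kappa/2$ on $\Lambda$.

If no neighborhood worked, there would be sequences $\omega_n\ne\omega_n'$, converging to points of $\Lambda$, whose difference quotients for $\mathcal R$ exceed $\kappa$. If the two limits differ, the quotients tend to zero because $\mathcal R$ vanishes on $\Lambda$. If they coincide, continuous differentiability in a chart bounds the limit superior by $\kappa/2$. Both cases are contradictory. $\square$

**Lemma 5** (Attraction). *If $z^*$ is strictly local minimax, then $\Lambda^*$ is exponentially stable. Along every trajectory approaching $\Lambda^*$, the rate of $z_k$ is at most (4).*

*Proof.* On $\Lambda^*$, the parameters are those of Lemma 2. By Lemmas 1 and 2, and since $\gamma\le12^{-1/2}$, every eigenvalue $s$ of $M$ satisfies
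$$\gamma^2\le\frac{\lambda\mu}{12}\le2s\le\frac52<(2-\gamma)^2.$$
As $\sqrt\beta=1-\gamma$, this says $|1+\beta-2s|\le2\sqrt\beta$. Both roots of (7) then have modulus $\sqrt\beta$, and
$$\rho(J)=1-\gamma\le1-\sqrt{\lambda\mu}/6.$$

Let $\Pi$ be the orthogonal projection onto $\mathbb R^{2d}\times E^\perp\times F^\perp$. It commutes with $\mathcal L$. Because the probe set is principal, the two probe blocks of $\mathcal L$ are strict contractions on $E^\perp$ and $F^\perp$. We can thus choose $|\cdot|$ so that $\|\mathcal L\Pi\|_\epsilon\le r<1$ for every $\epsilon$.

The distance from a unit vector to $\mathbb S(E)$ is at most $\sqrt2$ times its distance to $E$, and likewise for $F$. Hence
$$\|\Pi\omega\|_\epsilon\le\mathrm{dist}_\epsilon(\omega,\Lambda^*)\le\sqrt2\,\|\Pi\omega\|_\epsilon.$$
Apply Lemma 4 with $r+\sqrt2\kappa<1$, and compare $\omega\in\mathcal V$ with a nearest point of $\Lambda^*$. This gives
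$$\|\Pi T(\omega)\|_\epsilon\le(r+\sqrt2\kappa)\|\Pi\omega\|_\epsilon.$$
Small sublevel sets of $\|\Pi\omega\|_\epsilon$ are therefore invariant neighborhoods of $\Lambda^*$, and exponential stability follows.

Along a trajectory approaching $\Lambda^*$, (6) reads $e_{k+1}=Je_k+o(\|e_k\|)$. Using norms in which the operator norm of $J$ is arbitrarily close to $\rho(J)$, we obtain $\limsup_k\|e_k\|^{1/k}\le\rho(J)$. $\square$

**Lemma 6** (Repulsion). *Let $\Lambda$ be a probe set over a nondegenerate critical point $z^*$. Suppose that $\Lambda$ is not principal or that $z^*$ is not strictly local minimax. Then $\Lambda$ has a compact neighborhood $\mathcal V$ for which*
$$\mathcal Z_\Lambda=\{\omega:\ T^k(\omega)\in\mathcal V\text{ for all }k\ge0\}$$
*is null in $\mathcal E$. If $\Lambda$ is not principal, then $\mathcal Z_\Lambda\cap\{e=0\}$ is also null in $\Sigma$.*

*Proof.* We first show that $\rho(\mathcal L)>1$. There are three cases.

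- If $\Lambda$ is not principal, one of the probe blocks has an eigenvalue above one.
- If $\Lambda$ is principal and $\lambda_{\max}(B)>0$, then $\gamma<0$ and $\det J=\beta^d>1$.
- Otherwise $\Lambda$ is principal, $B\prec0$, and $S$ has a negative eigenvalue. By Lemma 1, $M$ has an eigenvalue $s<0$. Then $\chi_s(1)<0$, so $\chi_s$ has a root above one.

Split the ambient space as $W_+\oplus W_0$, according to the eigenvalues of $\mathcal L$ of modulus above one and at most one. The probe blocks are symmetric. We can therefore choose $|\cdot|$ and $1<r_1<r_2$, independently of $\epsilon$, such that the splitting is orthogonal, $\mathcal L$ expands $W_+$ by at least $r_2$, and $\mathcal L$ has norm at most $r_1$ on $W_0$. Apply Lemma 4 with $\kappa=(r_2-r_1)/4$.

Let $\delta=\delta_++\delta_0$ be the difference of two distinct points of $\mathcal Z_\Lambda$, and let $\delta'$ be the difference of their images. If $\|\delta_+\|_\epsilon\ge\|\delta_0\|_\epsilon$, then
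$$\|\delta'_+\|_\epsilon\ge(r_2-2\kappa)\|\delta_+\|_\epsilon=(r_1+2\kappa)\|\delta_+\|_\epsilon\ge\|\delta'_0\|_\epsilon.$$
By induction the differences grow geometrically, which contradicts the boundedness of $\mathcal V$. Thus no difference of two points of $\mathcal Z_\Lambda$ lies in the open cone $\mathcal C=\{\|\delta_+\|_\epsilon>\|\delta_0\|_\epsilon\}$.

The space $W_+$ is contained in $\mathbb R^{2d}\times E^\perp\times F^\perp$, so it is tangent to $\mathcal E$ at every point of $\Lambda$. After shrinking $\mathcal V$, the tangent space at every point of $\mathcal V$ meets $\mathcal C$. In a chart around any of its points, the closed set $\mathcal Z_\Lambda$ then misses a truncated open cone with vertex at that point. It has no density point and is null by the Lebesgue density theorem.

If $\Lambda$ is not principal, $W_+$ contains a nonzero vector with $e=0$. The same density argument then applies inside $\{0\}\times\Sigma$. $\square$

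**Lemma 7** (Null sets). *Preimages of null sets under $T$ are null. The same holds for the restriction of $T$ to $\{0\}\times\Sigma$ over a critical point.*

*Proof.* The map $T$ is the composition of the following maps, in order:

1. $w\mapsto\beta w-2P_\sigma g$, with $z,u,v$ fixed;
2. $v\mapsto\mathrm{nrm}(v-H_\sigma^2v/2)$, with $z,w,u$ fixed;
3. $u\mapsto\mathrm{nrm}(u+Bu/2)$, with $z,w,v$ fixed;
4. $(z,w,u,v)\mapsto(\mathrm{Exp}_z(w),\Gamma w,\Gamma u,\Gamma v)$, with transport along $t\mapsto\mathrm{Exp}_z(tw)$.

In this list the derivatives of $f$ are evaluated at $z$. Neither $\beta>0$ nor $\sigma$ depends on $w$, and $\sigma$ does not depend on $v$. Each of the first three maps is therefore continuous and is a diffeomorphism in the one variable it changes. By Fubini's theorem, it pulls null sets back to null sets. The fourth map is a diffeomorphism of $\mathcal E$ by completeness, with inverse obtained by running the geodesic backward. On $\{0\}\times\Sigma$, only the second and third maps act. $\square$

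## C Proofs of Section 5

*Proof of Theorem 1.* (1) A strictly local minimax point is strictly stable by Lemma 5.

Conversely, let $\Lambda$ and $\mathcal U$ be as in Definition 1. We assume no nondegeneracy. Lemma 3, applied to a constant trajectory, shows that $z^*$ is critical.

Fix $(0,u,v)\in\Lambda$. By (6) and continuity, for each fixed $k$ the first component of $T^k(e,u,v)$ is $J(u,v)^ke+o(\|e\|)$ as $e\to0$. Exponential stability bounds this component by $c'r^k\|e\|$, with $c'$ independent of $k$. Thus $\|J(u,v)^k\|\le c'r^k$, and
$$\rho(J(u,v))<1\quad\text{at every point of }\Lambda.\tag{8}$$

Choose a state $(0,u_0,v_0)\in\mathcal U$ with $u_0$ not orthogonal to the top eigenspace of $B$. Along its trajectory, $u_k$ is the exact power iteration for $\mathrm{id}+B/2\succ0$, so it converges to a top eigenvector of $B$. Every accumulation point of the trajectory lies in $\Lambda$. Hence $\Lambda$ contains a point at which $m=-\lambda_{\max}(B)$.

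At this point, (8) and $\det J=\beta^d$ give $\beta<1$. So $\gamma>0$ and $m>0$. This proves $B\prec0$ and $\sigma=\lambda_{\min}(-B)/2$. If $S$ were not positive definite, Lemma 1 would give an eigenvalue $s\le0$ of $M$. Then $\chi_s(1)\le0$, so $J$ would have a real eigenvalue at least one, contradicting (8). Hence $S\succ0$.

(2) By Lemma 3, every trajectory in $\{0\}\times\Sigma$ approaches a probe set over $z^*$. A trajectory approaching a non-principal probe set $\Lambda$ eventually enters $\mathcal Z_\Lambda$. By Lemmas 6 and 7, this happens only for a null set of initial probes. So $(0,u_0,v_0)$ lies in the basin of $\Lambda^*$ for almost every $(u_0,v_0)\in\Sigma$.

This basin is open, by Lemma 5 and the continuity of $T$. For almost every $(u_0,v_0)$, it therefore contains $(e,u_0,v_0)$ for all sufficiently small $e$. The frames are orthonormal, so uniformly distributed probes are uniform on $\Sigma$. By Fatou's lemma, the probability of starting in the basin tends to one as $z_0\to z^*$. Lemma 5 gives the rate. $\square$

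*Proof of Theorem 2.* Nondegenerate critical points are isolated, so there are countably many, and each has finitely many probe sets. Let
$$\mathcal N=\bigcup_\Lambda\bigcup_{k\ge0}T^{-k}(\mathcal Z_\Lambda),$$
where $\Lambda$ ranges over all probe sets covered by Lemma 6. By Lemmas 6 and 7, $\mathcal N$ is null.

Consider a trajectory that starts outside $\mathcal N$ and satisfies $(z_k,w_k)\to(z^*,0)$. By Lemma 3, $z^*$ is critical. If it is nondegenerate, the trajectory approaches a probe set $\Lambda$ over it. Lemma 6 cannot apply to $\Lambda$, since the trajectory would then enter $\mathcal Z_\Lambda$. So $z^*$ is strictly local minimax and $\Lambda=\Lambda^*$. Lemma 5 gives the rate. $\square$

## D Proofs of Section 6

*Proof of Theorem 3.* Write $n=d_y$ and $J(H)=\mathrm D\Psi_H(0)$. If $k=0$, then $\Psi_H$ does not depend on $H$ and the hypothesis fails. Suppose that $k\ge1$ and $n\ge2k+1$. In particular, $n\ge k+2$.

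**Step 1: on decoupled problems, the Jacobian is polynomial in $B$.** For $\alpha\in\mathbb R^N$ and $y\in\mathbb R^n$, let $\alpha\otimes y$ be the state whose $x$-vectors are zero and whose $y$-vectors are $\alpha_1y,\dots,\alpha_Ny$. Take $H=\mathrm{diag}(\mathrm{id},B)\in\mathcal H$. A run from $\alpha\otimes y$ produces no nonzero $x$-vector, and all its $y$-vectors lie in $\mathrm{span}\{y,By,\dots,B^ky\}$. The same holds for
$$J(H)(\alpha\otimes y)=\lim_{h\to0}h^{-1}\Psi_H(h\alpha\otimes y).$$

Let $y$ be a unit eigenvector of $B$ with eigenvalue $b$. By induction on the queries, every $y$-vector in the run is a multiple of $y$, and the multiples and Gram matrices depend only on $\alpha$ and $b$. Hence
$$J(H)(\alpha\otimes y)=(\Phi(b)\alpha)\otimes y$$
for a matrix $\Phi(b)$ that depends only on $b\in[-1,0)$.

Now take $B=\mathrm{diag}(b_1,\dots,b_n)$ with distinct entries, and $y=(1,\dots,1)$. By linearity and the span property, each entry of $\Phi$ agrees at $b_1,\dots,b_n$ with a polynomial of degree at most $k$. Since $n\ge k+2$, we may fix $k+1$ of these points and let another vary. This shows that $\Phi(b)=\sum_{i=0}^k\Phi_ib^i$ on $[-1,0)$. Consequently, whenever $-\mathrm{id}\preceq B\prec0$,
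$$J(\mathrm{diag}(\mathrm{id},B))(\alpha\otimes y)=\sum_{i=0}^k(\Phi_i\alpha)\otimes B^iy.\tag{9}$$

**Step 2: a family of chains.** Write $x=(x_0,x')$ with $x_0\in\mathbb R$. Define $H(t,\varepsilon,\delta)$ by
$$5\langle z,Hz\rangle=\frac{x_0^2}n+\|x'\|^2-(x_0-y_1)^2-\sum_{i=1}^{n-2}(y_i-y_{i+1})^2-ty_{n-1}^2+2\varepsilon y_{n-1}y_n-\delta y_n^2.$$
Call the parameters *admissible* if $t\in[0,2]$, $\varepsilon\in[0,1]$, $\delta\in(0,1]$, and $t':=t-\varepsilon^2/\delta$ is nonnegative and different from one.

For admissible parameters, the absolute row sums of $H$ are at most one, so $\|H\|\le1$. Completing the square in $y_n$ shows that $B\prec0$. Maximizing over $y$ gives
$$5\langle x,Sx\rangle=\Big(\frac1n-\frac{t'}{1+(n-1)t'}\Big)x_0^2+\|x'\|^2.$$
Thus $H\in\mathcal H$, and by hypothesis
$$J(H(t,\varepsilon,\delta))\text{ is stable}\iff t'<1.\tag{10}$$

**Step 3: the Jacobian is polynomial in the parameters.** Assign position $0$ to $x_0$ and position $j$ to $y_j$. The matrix $H$ is tridiagonal in these positions. In a run from a state supported at position $j$, all queries are supported within distance $k-1$ of $j$, and all outputs within distance $k$.

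- For $j\le k$, the queries are supported at positions at most $2k-1\le n-2$. Their answers do not involve $t,\varepsilon,\delta$. The corresponding columns of $J$ are constant and vanish at position $n$. The same is true of the columns belonging to $x'$.
- For $j>k$, the queries are supported at positions at least $2$, so no nonzero $x$-vector appears. The run coincides with the run for $\mathrm{diag}(\mathrm{id},B)$, and the corresponding columns are given by (9).

So $J(H(t,\varepsilon,\delta))$ agrees on admissible parameters with a real matrix polynomial $\mathcal J(t,\varepsilon,\delta)$. The description of its columns shows that position $n$ splits off when $\varepsilon=0$:
$$\mathcal J(t,0,\delta)=\mathcal J_1(t)\oplus\Phi(-\delta/5).$$
Here $\mathcal J_1$ is a matrix polynomial in $t$ alone, and $\Phi$ is extended to $\mathbb R$ as a polynomial.

**Step 4: a contradiction.** By (10), $\mathcal J(0,0,1)$ is stable. Hence $\mathcal J_1(0)$ and $\Phi(-1/5)$ are stable.

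Fix $t\in(1,2)$. By (10), $\mathcal J(t,0,1)$ is not stable, so $\mathcal J_1(t)$ is not stable. On the other hand, for $0<\varepsilon\le1$ the parameters $(t,\varepsilon,\varepsilon^2/t)$ are admissible with $t'=0$. The corresponding Jacobians are stable and tend to $\mathcal J_1(t)\oplus\Phi(0)$ as $\varepsilon\to0$. The spectrum of $\mathcal J_1(t)$ thus lies in the closure of the stability region, and it must meet the boundary.

Since $\mathcal J_1(t)$ is real, its spectrum is closed under conjugation. Depending on the convention, the polynomial
$$\det\big(\mathrm{id}-\mathcal J_1(t)\otimes\mathcal J_1(t)\big)\qquad\text{or}\qquad\det\big(\mathcal J_1(t)\otimes\mathrm{id}+\mathrm{id}\otimes\mathcal J_1(t)\big)$$
therefore vanishes on $(1,2)$, and hence identically. It is nonzero at $t=0$ because $\mathcal J_1(0)$ is stable. This contradiction proves $2k\ge d_y$. $\square$
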